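\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}

\title{The output distribution of an opening by a convex set:
polynomial time in the plane, \#P-hard in space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For i.i.d.\ input, the exact output distribution $\phi_S$ of the opening $S$ by an $n$-point set is an inclusion-exclusion sum with $2^n$ terms. We compute $\phi_S$, and the rank selection probabilities, in polynomial time for every convex subset of $\Z^2$. For convex subsets of $\Z^3$, and for polyominoes whose rows and columns are intervals, the exact evaluation of $\phi_S(p)$ is \#P-hard at every fixed rational $p\in(0,1)$. For arbitrary structural elements in $\Z$, the exponential time hypothesis excludes time $2^{o(n)}$ for openings, and its strong form excludes every base smaller than $2$ for an erosion followed by an $n$-point dilation.
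\end{abstract}

\section{Introduction}

Openings and closings are the building blocks of the $LULU$-operators and of most filters in Mathematical Morphology. The opening by a finite set $B\subset\Z^d$ removes those peaks of a signal into which no translate of $B$ fits. In one dimension $B$ is usually an interval, which gives the operator $L_n$. For images and volume data the usual choices are convex sets such as digital discs, polygons and polyhedra.

Let such a filter $S$ be applied to independent random variables with common distribution function $F$. Each output variable then has the distribution function $\phi_S\circ F$, where the polynomial $\phi_S$ is the \emph{distribution transfer} of $S$. Anguelov, Butler, Rohwer and Wild \cite{ABRW} compute $\phi_S$ for erosion-dilation cascades by inclusion-exclusion. For several one-dimensional $LULU$-operators they collapse the resulting sums to closed or recursive formulas. In two dimensions they work out the opening by a $2\times 2$ square. They point out that, unless many terms can be grouped, the $2^n$ summands put the method out of reach at about $n=20$. This raises two questions.

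1. For which structural elements can the exponential cost be avoided?

2. When it cannot be avoided, by how much can the bound $2^n$ be lowered?

For openings by convex sets the answer to the first question is decided by the dimension. For \emph{every} convex $B\subset\Z^2$, symmetric or not, we obtain $\phi_S$ in polynomial time. The reason is that the translates of $B$ which contain a given pixel, read in angular order around it, form a chord separated family. By a theorem of Galashin \cite{Gal} such a family lies among the vertices of a tiling of a three-dimensional zonotope, and we turn the faces of this tiling into a recursion of cubic size. Both hypotheses on $B$ matter. The exact computation of the single number $\phi_S(1/2)$ is \#P-hard for convex $B\subset\Z^3$. It is also \#P-hard in the plane if convexity is only required along rows and columns. The value $1/2$ can be replaced by any fixed rational in $(0,1)$.

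Our answer to the second question is conditional, and it concerns arbitrary structural elements in $\Z$. Under the exponential time hypothesis, openings by $n$-point sets need time exponential in $n$. Under the strong exponential time hypothesis, inclusion-exclusion has the optimal base $2$ for an erosion followed by a dilation by $n$ points.

The earlier general methods known to us carry no polynomial bound for convex structural elements. They include the analysis of openings through their basis by Morales and Acharya \cite{MA}, binary decision diagrams \cite{SEYA}, and Wild's principle of exclusion \cite{Wild}, which is the second procedure in \cite{ABRW}. For an $r\times s$ rectangle, $\phi_S$ is the reliability of a connected-$(r,s)$-out-of-$(2r-1,2s-1)$:F system. Such systems have a literature of their own, see e.g.\ \cite{Zhao}, and we claim no novelty for rectangles. That an arbitrary positive Boolean formula is hard to analyse has been known since Valiant \cite{Val}. An opening is far more rigid, because its conjunctions are \emph{all} the translates of one set that contain the origin. We know of no earlier hardness result for the output distribution of openings.

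Section 2 collects the notation and the inclusion-exclusion formula. The planar algorithm is derived in Section 3 (Theorem \ref{plane}). Section 4 treats convex sets in space and polyominoes (Theorem \ref{hard}), and Section 5 contains the exponential lower bounds (Theorem \ref{eth}). Section 6 says what remains open.

\section{The basics of openings and their output distribution}

For finite nonempty sets $A,B\subset\Z^d$ and $x\in\R^{\Z^d}$, the {\bf erosion} by $B$ and the {\bf dilation} by $A$ are
\[
\Bigl({\bigwedge}_B\,x\Bigr)_i:=\min_{b\in B}x_{i+b},\qquad
\Bigl({\bigvee}_A\,x\Bigr)_i:=\max_{a\in A}x_{i-a}.
\]
The {\bf opening} by $B$ is $L_B:=\bigvee_B\bigwedge_B$. For $B=\{-n,\dots,0\}$ this is $L_n$. The dual closing has the distribution transfer $1-\phi_{L_B}(1-p)$, so our results on openings apply to closings as well. We write $B-T:=\{b-t: b\in B,\ t\in T\}$, and $\setminus$ for the difference of sets.

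\begin{definition}
A finite set $B\subset\Z^d$ is {\bf convex} if it contains every lattice point of its convex hull. A {\bf polyomino} is a finite subset of $\Z^2$ that is connected under horizontal and vertical unit steps.
\end{definition}

Let $S=\bigvee_A\bigwedge_B$. Then $(Sx)_0$ depends on the {\bf window} $B-A$, whose size we denote by $w$. Let the $X_i$ be i.i.d.\ and fix a threshold $t$. Call the site $i$ {\bf low} if $X_i\le t$ and {\bf high} otherwise, and let $p$ and $q=1-p$ be the probabilities of these two events. Put
\[
Y:=\{a\in A:\ \mbox{all sites of } B-a \mbox{ are high}\}.
\]
Then $\phi_S(p)=P((SX)_0\le t)=P(Y=\emptyset)$. The indicator of $Y=\emptyset$ is $\sum_{T\subseteq Y}(-1)^{|T|}$. Taking expectations gives the form in which we shall use the method of \cite[Section 4]{ABRW}.

\begin{lemma}\label{IE}
For $S=\bigvee_A\bigwedge_B$ one has
$\displaystyle\ \phi_S(p)=\sum_{T\subseteq A}(-1)^{|T|}\,q^{|B-T|}$.
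\end{lemma}

For continuous input, the {\bf rank selection probability} $RSP[i]$ is the probability that $S$ returns the $i$-th smallest value in its window. The ranks are independent of the order statistics, whence the well known identity
\begin{equation}\label{rsp}
\phi_S(p)=\sum_{j=1}^w\bigl(RSP[1]+\dots+RSP[j]\bigr)\binom{w}{j}p^jq^{w-j}.
\end{equation}
Thus $\phi_S$ and the list of rank selection probabilities can be computed from each other in polynomial time. Throughout, structural elements are given as lists of points.

\section{The output distribution of openings by convex sets in the plane}

We begin with a small case that shows the mechanism.

\textbf{Example 1.} Let $B$ be the $2\times2$ square. Call the origin $o$ and number its eight neighbours counterclockwise, starting with $(1,0)$. The translates $B-b$ are $o123$, $o345$, $o567$, $o781$, and each must contain a low site. We inspect $o$, $1$, $5$ in turn and stop at the first low one. If this is $o$, nothing remains to be checked. If it is $1$, the sets $345$ and $567$ remain. If it is $5$, the sets $23$ and $78$ remain. If there is none, we are left with $23$, $34$, $67$, $78$. In the last two cases the problem has split into two independent arcs. Hence
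\begin{align*}
\phi_{L_B}(p)&=p+qp(1-2q^3+q^5)+q^2p(1-q^2)^2+q^3(1-2q^2+q^3)^2\\
&=1-4q^4+4q^6+2q^7-4q^8+q^9,
\end{align*}
as found in \cite[Example 2]{ABRW}.

For a general convex set we need an order of inspection in which every low site splits the problem, and in which only polynomially many subproblems occur.

\subsection{Chord separated families}

\begin{definition}
Two subsets $E,F$ of a linearly ordered set are {\bf chord separated} if there are no $x_1<x_2<x_3<x_4$ that lie alternately in $E\setminus F$ and in $F\setminus E$, starting with either. A family is chord separated if any two of its members are.
\end{definition}

This property is invariant under cyclic shifts of the order. In discrete geometry such families are called $ABAB$-free, and Ackerman, Keszegh and P\'alv\"olgyi \cite{AKP} showed that they are the families cut out by pseudo-discs with a common point. The next lemma is a version of one direction of their theorem. We prove it directly, since translates of a polygon may share boundary segments.

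\begin{lemma}\label{angle}
Let $B\subset\Z^2$ be convex. List the sites of $B-B$ by polar angle, with the origin first and ties broken arbitrarily. Then the family $\{B-b: b\in B\}$ is chord separated.
\end{lemma}

\begin{proof}
Let $K_1,K_2$ be the convex hulls of two different members. Both contain the origin, and each member is the set of lattice points of its hull. Rotate the plane so that $K_2$ is obtained by moving $K_1$ horizontally to the right. On any horizontal line, a point $y\in K_1\setminus K_2$ then lies strictly to the left of $K_2$, and a point $y'\in K_2\setminus K_1$ lies strictly to the right of $K_1$.

Suppose that $y$ and $y'$ are both above the horizontal axis. If $y$ is not higher than $y'$, the segment $[0,y']\subseteq K_2$ passes to the right of $y$. Otherwise the segment $[0,y]\subseteq K_1$ passes to the left of $y'$. In both cases $y'$ has a strictly smaller polar angle than $y$. Below the axis the same argument gives the opposite order. On the axis, $y$ lies on the negative and $y'$ on the positive half. So as the angle runs through $[0,2\pi)$ we meet points of $K_2\setminus K_1$, then of $K_1\setminus K_2$, then again of $K_2\setminus K_1$. There is no alternation of length four.
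\end{proof}

For the rest of this section $\E$ is any nonempty chord separated family of subsets of $\{1,\dots,w\}$. We add two dummy sites and work in $\{0,1,\dots,w+1\}$. Put $\xi_i:=(1,2^i,4^i)$ and $\xi_H:=\sum_{i\in H}\xi_i$. Different sets $H$ give different points $\xi_H$. Let $Z$ be the Minkowski sum of the segments $[0,\xi_i]$, $0\le i\le w+1$. We use the following result.

\begin{theorem}[Galashin {\cite[Theorem 1.2]{Gal}}]\label{galashin}
Let $\C$ be an inclusion-maximal chord separated family of subsets of $\{0,\dots,w+1\}$. Then $|\C|=\sum_{j=0}^3\binom{w+2}{j}$. Moreover $Z$ has a face-to-face tiling by parallelotopes
\[
\xi_H+[0,\xi_u]+[0,\xi_v]+[0,\xi_x]\qquad(u,v,x\notin H \mbox{ distinct})
\]
whose vertices are exactly the points $\xi_H$ with $H\in\C$.
\end{theorem}

\begin{lemma}\label{greedy}
A maximal chord separated family $\C\supseteq\E$ can be found in $O(w^8)$ steps.
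\end{lemma}

\begin{proof}
Start with $\E$. For each member $H$, old or new, and each site $x$, test once whether the symmetric difference $H\triangle\{x\}$ is chord separated from all current members, and if so add it. There are never more than $O(w^3)$ members, so we make $O(w^4)$ tests of cost $O(w^4)$ each. Suppose the resulting family $\C$ were properly contained in a maximal family $\C'$. The edge graph of the tiling of $\C'$ is connected, so some $H\triangle\{x\}$ with $H\in\C$ lies in $\C'\setminus\C$. But this set would have passed its test.
\end{proof}

Fix such a $\C$. For $u<v$ let $I_{uv}:=\{x:u<x<v\}$. A {\bf state} is a triple $(H;u,v)$ such that $u<v$, $u,v\notin H$, and the four sets $H$, $H\cup\{u\}$, $H\cup\{v\}$, $H\cup\{u,v\}$ belong to $\C$.

\begin{lemma}\label{chain}
For each pair $u<v$ there are exactly $w+1$ states $(H_0;u,v),\dots,(H_w;u,v)$. Here $H_0$ is the complement of $\{u,\dots,v\}$, $H_w=I_{uv}$, and each $H_{j+1}$ arises from $H_j$ either by adding a site of $I_{uv}$ or by removing a site outside $I_{uv}$.
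\end{lemma}

\begin{proof}
Let $\ell$ be the linear form with $\ell(\xi_x)=(2^x-2^u)(2^v-2^x)$. This number is positive for $x\in I_{uv}$, zero for $x=u,v$, and negative otherwise. Write $F_H:=\xi_H+[0,\xi_u]+[0,\xi_v]$. On $Z$ the form $\ell$ is minimal on the facet $F_{H_0}$ and maximal on the facet $F_{I_{uv}}$. The facet $F_{H_0}$ is covered by two-dimensional faces of tiles. These must be spanned by $\xi_u$ and $\xi_v$, so $F_{H_0}$ is itself such a face.

Now let $F_H$ be a face of the tiling with $H\neq I_{uv}$. Then $\ell$ is not maximal on $F_H$, so some tile contains the centre of $F_H$ together with points where $\ell$ is larger. As the tiling is face-to-face, $F_H$ is a facet of this tile. The opposite facet is $F_{H\cup\{x\}}$ with $\ell(\xi_x)>0$, or $F_{H\setminus\{x\}}$ with $\ell(\xi_x)<0$. Each such step lowers $|H\triangle I_{uv}|$ by one, so we obtain a chain of $w+1$ states as described.

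There are no others. If the sets $H$ belonging to $u,v$ induced all four subsets on a pair $\{x,y\}$, then $\C$ would induce all subsets on $\{u,v,x,y\}$, including the two alternating ones. So this never happens, and by Sauer's lemma \cite{Sau} there are at most $w+1$ such sets $H$.
\end{proof}

\subsection{The recursion}

For a state $(H;u,v)$ put
\[
\E(H;u,v):=\{E\in\E:\ E\setminus H\subseteq I_{uv}\},
\]
and let $\Phi(H;u,v)$ be the probability that $E\setminus H$ contains a low site for every $E\in\E(H;u,v)$. One should think of $H$ as known to be high, and of $u$ and $v$ as known to be low. By Lemma \ref{chain}, $(\emptyset;0,w+1)$ is a state, and $\Phi(\emptyset;0,w+1)$ is the probability that every member of $\E$ contains a low site.

\begin{theorem}\label{recursion}
Let $(H;u,v)$ be a state. If $H$ contains a member of $\E$, then $\Phi(H;u,v)=0$. Otherwise the following holds.
\begin{itemize}
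\item[a)] If $H=I_{uv}$, then $\Phi(H;u,v)=1$.
\item[b)] If the next set in the chain of Lemma \ref{chain} is $H\setminus\{x\}$, then
\[
\Phi(H;u,v)=\Phi(H\setminus\{x\};u,v).
\]
\item[c)] If the next set is $H\cup\{x\}$, then $(H;u,x)$ and $(H;x,v)$ are states, and
\[
\Phi(H;u,v)=q\,\Phi(H\cup\{x\};u,v)+p\,\Phi(H;u,x)\,\Phi(H;x,v).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The first assertion is clear, and in a) the family $\E(H;u,v)$ is empty. Note that no member of $\E(H;u,v)$ contains $u$ or $v$.

b) It suffices to show that no $E\in\E(H;u,v)$ contains $x$, for then both sides refer to the same sets. Suppose that $x\in E$ and choose $y\in E\setminus H$. The set $F=(H\setminus\{x\})\cup\{u,v\}$ belongs to $\C$. We have $x,y\in E\setminus F$ and $u,v\in F\setminus E$. Since $y$ lies between $u$ and $v$ and $x$ does not, this contradicts chord separation.

c) All eight sets between $H$ and $H\cup\{u,x,v\}$ belong to $\C$, which gives the two new states. If $x$ is high, the remaining requirement is the one of the state $(H\cup\{x\};u,v)$. If $x$ is low, only the sets $E\in\E(H;u,v)$ with $x\notin E$ remain. Suppose that for one of them $E\setminus H$ contains sites $y<x<y'$. Then $u<y<x<y'$ lie alternately in $F\setminus E$ and $E\setminus F$, where $F=H\cup\{u,x\}\in\C$, which is impossible. So the remaining sets are exactly those in $\E(H;u,x)\cup\E(H;x,v)$. The two corresponding events depend on the disjoint intervals $I_{ux}$ and $I_{xv}$, and are therefore independent.
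\end{proof}

\begin{theorem}\label{plane}
Let $B\subset\Z^2$ be convex and $w=|B-B|$. After a preparation of $O(w^8)$ steps, which does not depend on $p$, the value $\phi_{L_B}(p)$ is obtained with $O(w^3)$ arithmetic operations. The coefficients of $\phi_{L_B}$ and all rank selection probabilities of $L_B$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
By Lemma \ref{angle} we may take $\E=\{B-b:b\in B\}$. Construct $\C$ by Lemma \ref{greedy}, list the $(w+1)\binom{w+2}{2}$ states with their chains, and mark those for which $H$ contains a member of $\E$. Treat the pairs $u<v$ by increasing $v-u$, and each chain from $H_w$ back to $H_0$. Theorem \ref{recursion} then yields each value of $\Phi$ from earlier ones with at most four operations. Each $\Phi$ is a sum of at most $2^w$ terms $p^jq^{w-j}$, so its coefficients have $O(w)$ bits, and the recursion can also be run on polynomials. Finally use (\ref{rsp}) and $w\le|B|^2$.
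\end{proof}

The recursion applies to every chord separated family. It also allows independent inputs with different distributions: in c) one uses the probabilities of the site $x$. This is not a case of the polynomial-time model counting for $\beta$-acyclic formulas \cite{BCM}, since the four sets of Example 1 already form a $\beta$-cycle.

\section{Convex sets in space, and polyominoes}

\begin{theorem}\label{hard}
Fix a rational number $p$ with $0<p<1$. The exact computation of $\phi_{L_B}(p)$ from $B$ is \#P-hard under polynomial-time Turing reductions
\begin{itemize}
\item[a)] for convex sets $B\subset\Z^3$;
\item[b)] for polyominoes $B\subset\Z^2$ all of whose rows and columns are intervals.
\end{itemize}
\end{theorem}

We reduce from counting the independent sets of a graph, which is \#P-complete \cite{Val,PB}. The set $B$ will consist of many large square plates, each with one rounded corner. A few lattice points on that corner can be kept or dropped freely. Through these choices we prescribe the exponents $|B-T|$ of Lemma \ref{IE} modulo a suitable integer, for all $T$ of small diameter. The other sets $T$ only add a negligible error.

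Let $G$ be a graph on $\{1,\dots,m-1\}$, and let $i_k(G)$ be the number of its independent $k$-sets. The numbers $i_0,i_1,i_2$ are found directly, so let $3\le k<m$. We may assume that $m$ is large in terms of $p$, and $O$-symbols refer to $m\to\infty$. We use the parameters
\[
D=m^2,\quad \mu=m^3,\quad \lambda=m^5,\quad N=m^{11},\quad R=m^{14},\quad W=m^{31}.
\]

\subsection{Plates with a rounded corner}

With $\N=\{0,1,2,\dots\}$, split $\N^2$ into the sets $O$, $V$, $K$ on which $\sqrt x+\sqrt y$ is respectively less than, equal to, and greater than $m$. Then $O\cup V\subseteq[0,D]^2$. Equality forces $\sqrt x$ to be rational, so
\[
V=\{v_0,\dots,v_m\},\qquad v_i=(i^2,(m-i)^2).
\]
For $J\subseteq V$ and an integer $s\ge W/2$ define the {\bf plate}
\[
P(J,s):=(K\cup J)\cap[0,s)^2 .
\]
The {\bf box} of a finite nonempty $T\subset\Z^2$ is the smallest axis-parallel lattice rectangle containing it. If the box has $(a+1)\times(b+1)$ points, then $a$ and $b$ are the {\bf extents} of $T$. For any $P\subset\Z^2$, the number $|P-T|$ counts the vectors $z$ for which $T+z$ meets $P$. Put
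\[
\Delta_J(T):=\bigl|\{z\in\Z^2:\ T+z \mbox{ meets $J$ and misses } K\}\bigr|.
\]

\begin{lemma}\label{plate}
If $T$ has extents $a,b\le R$, then
\[
|P(J,s)-T|=(s+a)(s+b)-\delta(T)+\Delta_J(T),
\]
where $\delta(T)$ depends neither on $J$ nor on $s$. Both $\delta(T)$ and $\Delta_J(T)$ are $O(R^2)$.
\end{lemma}

\begin{proof}
The box of $T+z$ meets the square $\{0,\dots,s-1\}^2$ for $(s+a)(s+b)$ vectors $z$. We claim:
\begin{quote}
$(*)$ If the box meets the square, contains none of its corners and misses $[0,D]^2$, then $T+z$ meets $P(\emptyset,s)$.
\end{quote}
Indeed, such a box crosses at most one side of the square, so a whole side of the box lies in the square. That side contains a point of $T+z$.

Let $\delta(T)$ count the positions in which the box meets the square but $T+z$ misses $P(\emptyset,s)$. By $(*)$ they all lie within distance $O(R)$ of a corner. Near each of its corners the plate looks the same for all $s$. Hence $\delta(T)$ is $O(R^2)$ and independent of $s$. Finally, a translate that meets $J$ is far from the upper and right sides of the square, so it misses $P(\emptyset,s)$ if and only if it misses $K$. Adding $J$ therefore adds $\Delta_J(T)=O(R^2)$ positions.
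\end{proof}

Call a nonempty $T$ {\bf small} if $a+b\le 2D$. Let $T^\circ$ be the translate of $T$ whose box has its lower left corner at the origin. Call $T$ {\bf anchored} if
\[
\{v_0,v_m\}\subseteq T^\circ\subseteq O\cup V.
\]
An anchored set is small, has $a=b=D$, and contains the upper left and the lower right corner of its box. For anchored $T$ let $I(T):=\{i:\ 0<i<m,\ v_i\in T^\circ\}$ and
\[
\sigma(T):=|I(T)|+m\cdot\bigl(\mbox{number of edges of $G$ inside } I(T)\bigr).
\]
For all other small sets put $\sigma(T):=0$. Then $0\le\sigma(T)<\mu$. Moreover $\sigma(T)=k$ if and only if $T$ is anchored and $I(T)$ is an independent $k$-set.

\begin{lemma}\label{list}
One can compute in polynomial time subsets $J_1,\dots,J_N$ of $V$ such that exactly $\lambda\mu$ of them equal $V$, the others have at most four elements, and
\[
\sum_{h=1}^N\Delta_{J_h}(T)\equiv\lambda\,\sigma(T)\pmod{\lambda\mu}\qquad\mbox{for all small } T.
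\]
\end{lemma}

\begin{proof}
For $\{v_0,v_m\}\subseteq Q\subseteq V$ let $\nu_Q(T)$ be the number of $z$ such that $T+z$ contains $Q$ and misses $K$. By inclusion-exclusion,
\[
\nu_Q=\sum_{\emptyset\ne J\subseteq Q}(-1)^{|J|+1}\Delta_J .
\]
If $T$ is small and $T+z$ contains $v_0=(0,D)$ and $v_m=(D,0)$, then its box is $[0,D]^2$, and so $T+z=T^\circ$. Thus $\nu_Q(T)$ is $1$ if $T$ is anchored and $Q\subseteq T^\circ$, and it is $0$ otherwise. On small sets we therefore have
\[
\sigma=\sum_{0<i<m}\nu_{\{v_0,v_m,v_i\}}+m\sum_{\{i,j\}\ {\rm edge}}\nu_{\{v_0,v_m,v_i,v_j\}}=\sum_Jc_J\Delta_J
\]
with integers $c_J$. The last sum involves at most $2m^2$ sets $J$, each with at most four elements. List each of them $\lambda c'_J$ times, where $c'_J\in\{0,\dots,\mu-1\}$ is the residue of $c_J$ modulo $\mu$. Add $\lambda\mu$ copies of $V$. This takes at most $(2m^2+1)m^8\le N$ entries. Fill up the list with copies of $\emptyset$.
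\end{proof}

\subsection{Assembling the plates}

For part a) we stack the plates, and for part b) we let them overlap along a diagonal. With $s(h):=W-\lambda\mu h^2$, which is at least $W/2$ for $1\le h\le N$, put
\begin{align*}
B_3&:=\bigcup_{h=1}^N\Bigl(P(J_h,s(h))-(s(h),s(h))\Bigr)\times\{h\}\ \subset\ \Z^3,\\
B_2&:=\bigcup_{h=1}^N\Bigl(P(J_h,3W)+h\,(2W,-2W)\Bigr)\ \subset\ \Z^2.
\end{align*}
The sizes and the coordinates of both sets are bounded by a polynomial in $m$.

\begin{lemma}\label{shape}
The set $B_3$ is convex. The set $B_2$ is a polyomino whose rows and columns are intervals.
\end{lemma}

\begin{proof}
Since $s(h)$ is a strictly concave function of the real variable $h$, the region
\[
\Omega=\{(x,y,h)\in\R^3:\ 1\le h\le N,\ \ -s(h)\le x,y\le-1\}
\]
is convex, and $f=\sqrt{x+s(h)}+\sqrt{y+s(h)}$ is strictly concave on it. The set $B_3$ consists of all lattice points of $\Omega$ with $f>m$ and some of those with $f=m$. A proper convex combination of two or more points of $B_3$ has $f>m$. So if it is a lattice point, it belongs to $B_3$.

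Each plate is a polyomino whose rows and columns are intervals. In $B_2$ consecutive plates overlap in a $W\times W$ square that is far from all rounded corners. Every row or column shared by two plates passes through such a square, and no row or column meets three plates.
\end{proof}

From now on $B$ denotes either $B_3$ or $B_2$. A subset of $\Z^3$ is called small if it lies in a horizontal plane and is small there. Extents, anchoring and $\sigma$ are then taken in that plane. A nonempty set that is not small is {\bf large}. Every large set has a large subset with at most four points.

\begin{lemma}\label{exponents}
There is an integer $\Theta$, computable in polynomial time and bounded by a polynomial in $m$, with the following properties.
\begin{itemize}
\item[a)] $|B-T|\le\Theta$ for small $T$, and $|B-T|\ge\Theta+W$ for large $T$.
\item[b)] For small $T$ one has $|B-T|\equiv\lambda\sigma(T)+\rho(T)\pmod{\lambda\mu}$ with an integer $\rho(T)$ satisfying $|\rho(T)|\le3D^2$. For anchored $T$ one has $\rho(T)=\rho_0$, where $\rho_0=0$ for $B_3$ and $\rho_0=D^2$ for $B_2$.
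\end{itemize}
\end{lemma}

\begin{proof}
First let $T$ lie in a horizontal plane and have extents $a,b\le R$. By Lemma \ref{plate},
\begin{equation}\label{three}
|B_3-T|=\sum_h(s(h)+a)(s(h)+b)-N\delta(T)+\sum_h\Delta_{J_h}(T).
\end{equation}

In $B_2$ a translate of $T$ meets at most two plates, and these are consecutive. If it meets both, then its box meets their common $W\times W$ square. The box does so in $(W+a)(W+b)$ positions. By $(*)$, in such a position $T+z$ does meet both plates, except possibly when the box contains the lower right corner of the earlier plate or the upper left corner of the later one. Let $\delta'(T)$ be the number of actual exceptions. It is the same for all pairs of consecutive plates, and $0\le\delta'(T)\le2(a+1)(b+1)$. If $T$ is anchored, then $\delta'(T)=0$. Indeed, in the first case the upper left corner of the box lies in the earlier plate, and $(*)$ applies to the later plate. The second case is symmetric. Hence
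\begin{equation}\label{two}
\begin{split}
|B_2-T|={}&N\bigl[(3W+a)(3W+b)-\delta(T)\bigr]+\sum_h\Delta_{J_h}(T)\\
&-(N-1)\bigl[(W+a)(W+b)-\delta'(T)\bigr].
\end{split}
\end{equation}
The number $\lambda\mu$ divides $N$, $W$ and all $s(h)$. So b) follows from Lemma \ref{list}, with $\rho=0$ for $B_3$ and $\rho=ab-\delta'(T)$ for $B_2$.

For a), compare (\ref{three}) and (\ref{two}) with the case where $T$ is one point. This gives
\[
|B-T|=|B|+(a+b)\Lambda+O(NR^2),
\]
where $\Lambda=\sum_hs(h)$ for $B_3$ and $\Lambda=(2N+1)W$ for $B_2$. Here $m^{42}/2\le\Lambda\le3m^{42}$, whereas $NR^2=m^{39}$. Put $\Theta:=|B|+2D\Lambda+m^{40}$. Then a) holds for all $T$ considered so far.

Any other nonempty $T$ contains two points whose difference $z$ has a nonzero third coordinate, or has one of its first two coordinates larger than $R$ in absolute value. We may choose the sign of $z$ so that this coordinate is positive, and we have $|B-T|\ge|B\cup(B+z)|$. In the first case the shift by $z$ moves the top plate out of $B$. In the second case it moves out the $R$ rightmost columns or the $R$ uppermost rows. Either way $|B-T|\ge|B|+RW/2$. This exceeds $\Theta+W$, because $RW=m^{45}$ and $2D\Lambda\le6m^{44}$.
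\end{proof}

So far the position of $T$ has played no role. In Lemma \ref{IE} the set $T$ ranges over all subsets of $B$, so a given shape occurs in a great many positions. The signs cancel all but the intended ones.

\begin{lemma}\label{cancel}
The sum of $(-1)^{|T|}$ over all small $T\subseteq B$ with $\sigma(T)=k$ equals $(-1)^k\lambda\mu\,i_k(G)$.
\end{lemma}

\begin{proof}
Each such set is uniquely of the form
\[
T=z+\bigl(\{v_0,v_m\}\cup\{v_i:i\in I\}\cup O'\bigr),
\]
where $I$ is an independent $k$-set and $O'\subseteq O$. (For $B_3$ the vector $z$ also specifies the height.) Fix $z$ and $I$ such that $z+v_i\in B$ for all $i\in I\cup\{0,m\}$. Then $O'$ ranges over all subsets of $O\cap(B-z)$, so the signs cancel unless $z+O$ misses $B$.

Assume that $z+O$ misses $B$, and pick $i\in I$. The left and the lower neighbour of $v_i$ belong to $O$. So $z+v_i$ is a point of $B$ whose left and lower neighbours are not in $B$. Take a plate $P(J_h,s)$ containing this point, and use the coordinates of that plate. Then $z+v_i\in[0,D+1]^2$. Hence $z+[0,D]^2$ is near the rounded corner, where $B$ coincides with this plate. Since $z+v_0$ and $z+v_m$ lie in the plate, we have $z\in\N^2$. If the first coordinate of $z$ were positive, then $z+(0,D-1)$ would lie in the plate because $1+\sqrt{D-1}>m$. But $(0,D-1)\in O$. By symmetry we conclude that $z=0$. Now $J_h$ contains $k+2\ge5$ points, and so $J_h=V$.

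Conversely, each of the $\lambda\mu$ plates with $J_h=V$ contributes $(-1)^{k+2}$ for every independent $k$-set $I$.
\end{proof}

\subsection{Recovering the count from one value}

It remains to read the sum in Lemma \ref{cancel} off the number $\phi_{L_B}(p)$. As usual in counting reductions (cf.\ \cite{Val}), we treat it as a combination of digits in an expansion to a large base.

\begin{proof}[Proof of Theorem \ref{hard}]
A small set lies within distance $2D$ of each of its points. So the number $\Gamma$ of small subsets of $B$ is at most $|B|\,2^{(4D+1)^2}=2^{O(m^4)}$. By Lemma \ref{IE},
\[
\phi_{L_B}(p)=1+\sum_{T\subseteq B\ {\rm small}}(-1)^{|T|}q^{|B-T|}+\eta,
\]
where $\eta$ is the expectation of the sum of $(-1)^{|T|}$ over the large subsets $T$ of the random set $Y$ from Section 2. This sum is zero unless $Y$ is large. If $Y$ is large, the sum over \emph{all} its subsets is zero, so the sum over the large ones has absolute value at most $\Gamma+1$. A large $Y$ contains a large set with at most four points. Lemma \ref{exponents}a) therefore gives
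\[
|\eta|\le(\Gamma+1)\,|B|^4\,q^{\Theta+W}=2^{O(m^4)}q^{\Theta+W}.
\]

By Lemma \ref{exponents}, for small $T$ we can write $|B-T|=\lambda j(T)+\rho(T)$, where $j(T)\equiv\sigma(T)\pmod\mu$ and $0\le j(T)\le j^*:=\lfloor\Theta/\lambda\rfloor+1$. Let $q=r/r'$ with positive integers $r,r'$, put $c:=(rr')^{3D^2}$, and define
\[
\beta_j:=c\sum_{\substack{T\subseteq B\ {\rm small}\\ j(T)=j}}(-1)^{|T|}q^{\rho(T)}.
\]
These are integers of absolute value at most $2^{O(m^4)}$, and
\[
c\,(\phi_{L_B}(p)-1)=\sum_{j=0}^{j^*}\beta_j\,(q^\lambda)^j+c\eta,\qquad
|c\eta|\le2^{O(m^4)}(q^\lambda)^{j^*+1}.
\]
Since $\lambda=m^5$, the product $2^{O(m^4)}q^\lambda$ tends to zero. So $\beta_0$ is the integer nearest to the left hand side. Subtracting it, dividing by $q^\lambda$ and repeating, we find $\beta_1,\dots,\beta_{j^*}$ in polynomial time. All sets with $\sigma(T)=k$ are anchored, so Lemma \ref{cancel} yields
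\[
\sum_{j\equiv k\ ({\rm mod}\ \mu)}\beta_j=c\,q^{\rho_0}(-1)^k\lambda\mu\,i_k(G).
\]
Thus one value $\phi_{L_B}(p)$ determines all $i_k(G)$ in polynomial time. By Lemma \ref{shape}, the choice $B=B_3$ proves a) and the choice $B=B_2$ proves b).
\end{proof}

Together with Theorem \ref{plane} and (\ref{rsp}) we obtain the following classification.

\begin{corollary}
Fix $d\ge1$ and consider openings by convex subsets of $\Z^d$. For $d\le2$ the output distribution and the rank selection probabilities can be computed exactly in polynomial time. For $d\ge3$ both problems are \#P-hard.
\end{corollary}

\section{The cost of inclusion-exclusion for arbitrary structural elements}

Lemma \ref{IE} yields the polynomial $\phi_S$ of $S=\bigvee_A\bigwedge_B$ in time $2^{|A|}$, up to a factor polynomial in the length of the input. We compare this with two standard hypotheses \cite{IP,IPZ}. The \emph{exponential time hypothesis} (ETH) says that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$. It implies that the independence number of a graph with $n$ vertices and $c$ edges cannot be found in time $2^{o(n+c)}$. The \emph{strong} hypothesis (SETH) says that for each $\varepsilon>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O((2-\varepsilon)^n)$. Bounds of this kind for hitting sets in arbitrary set systems are due to Cygan et al.\ \cite{Cyg}. Here the set system has to consist of translates of one set.

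\begin{theorem}\label{eth}
In the following statements $A,B\subset\Z$ are written in binary, and factors polynomial in the length of the input are disregarded.
\begin{itemize}
\item[a)] Under ETH, the polynomial $\phi_{L_B}$ cannot be computed in time $2^{o(|B|)}$.
\item[b)] Under SETH, there is no $\varepsilon>0$ such that the polynomial $\phi_S$ of $S=\bigvee_A\bigwedge_B$ can be computed in time $(2-\varepsilon)^{|A|}$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Let $G$ be a simple graph with $n_0$ vertices and $c\ge1$ edges. Choose distinct numbers among $10,10^2,\dots,10^{n_0+5c}$: one $\alpha_u$ for each vertex, one $\gamma_e$ for each edge, and $4c$ further ones. Let $B$ consist of the $\alpha_u$, the sums $\alpha_u+\gamma_e$ with $u\in e$, and the $4c$ further numbers. Then $n:=|B|=n_0+6c$.

Comparing decimal digits shows that the only nontrivial equalities between sums of two elements of $B$ are
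\[
\alpha_u+(\alpha_v+\gamma_e)=\alpha_v+(\alpha_u+\gamma_e),\qquad e=\{u,v\}.
\]
So each nonzero difference occurs at most twice. The pairs whose difference occurs twice are the edges of the four-cycles $\alpha_u,\ \alpha_v,\ \alpha_v+\gamma_e,\ \alpha_u+\gamma_e$. Let $G'$ be the graph on $B$ with these $4c$ edges, and let $e(T)$ be the number of its edges inside $T$. Among the $(n-1)|T|$ nonzero differences $b-t$ with $b\in B$ and $t\in T$, each such edge causes exactly one coincidence, and there are no others. Therefore
\[
|B-T|=1+(n-1)|T|-e(T)\qquad(\emptyset\ne T\subseteq B).
\]
Since $e(T)\le4c<n-1$, Lemma \ref{IE} shows that for $k\ge1$ the coefficient of $q^{1+(n-1)k}$ in $\phi_{L_B}$ is $(-1)^ki_k(G')$. So $\phi_{L_B}$ reveals the independence number of $G'$. An independent set of $G'$ consists of an independent set of $G$, at most one of the two sums for each edge, and some of the $4c$ isolated points. One of the two sums can always be added. Hence the independence number of $G'$ exceeds that of $G$ by exactly $5c$, and a) follows.

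b) Let $A=\{2^1,\dots,2^n\}$. Identify subsets of $A$ with sets of exponents, and describe $T\subseteq A$ by its indicator variables $y_1,\dots,y_n$. Write $y_Q:=\prod_{i\in Q}y_i$. All nonzero differences of $A$ are distinct. So for $\emptyset\ne J\subseteq A$ we have
\[
f_J(y):=|J-T|=|J||T|-|J\cap T|+1-\prod_{i\in J}(1-y_i)
=|J|\sum_{i=1}^ny_i+\sum_{\substack{Q\subseteq J\\|Q|\ge2}}(-1)^{|Q|+1}y_Q .
\]
For a singleton $J$ this is $\sum_iy_i$. By induction on $|Q|$, each monomial $y_Q$ with $|Q|\ge2$ is an integer combination of the $f_J$ with $J\subseteq Q$.

Take a $k$-CNF formula with $c$ clauses in the variables $y_3,\dots,y_n$. The number $g(y)$ of violated clauses is a multilinear integer polynomial of degree at most $k$. Put
\[
\tau(y):=\sum_{i=1}^ny_i+(n+1)\,y_1y_2\,(1+g(y)),\qquad M:=(n+1)(c+2),
\]
so that $0\le\tau<M$. For fixed $k$ we can write $\tau=\sum_Jc_Jf_J$ in polynomial time, with integers $c_J$ and $|J|\le k+2$. Form a list $J_1,J_2,\dots$ in which each $J$ occurs $(c_J \bmod M)$ times, and let $B:=\bigcup_h(J_h+h\,2^{n+2})$. This set has polynomial size. Its blocks are so far apart that
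\[
|B-T|=\sum_h|J_h-T|\equiv\tau(y)\pmod M .
\]
The value $\tau(y)$ determines $|T|$. So all terms of Lemma \ref{IE} with a given exponent have the same sign, and nothing cancels. Moreover $n+1\le\tau(y)\le2n+1$ if and only if $y_1=y_2=1$ and $g(y)=0$. The formula is thus satisfiable if and only if $\phi_S$, as a polynomial in $q$, has a nonzero term whose exponent is congruent modulo $M$ to one of $n+1,\dots,2n+1$. As $k$ was arbitrary, b) follows.
\end{proof}

\section{Conclusion}

The authors of \cite{ABRW} attribute the success of inclusion-exclusion for $LULU$-operators to symmetry. For a single opening we have found another sufficient condition, namely the cyclic order that convexity imposes on translates in the plane. Theorem \ref{hard} shows that, unless all \#P problems can be solved in polynomial time, no efficient exact method covers all convex structural elements in space, or all planar ones that are convex along rows and columns. By (\ref{rsp}) this applies equally to methods for rank selection probabilities, including the principle of exclusion \cite{Wild}.

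The limits of these results should be kept in mind. The lower bounds concern exact values and worst cases. They say nothing about a particular family such as cubes or digital balls in $\Z^3$. The preparation time in Theorem \ref{plane} is a crude bound, and we have not implemented the method. For openings, Theorem \ref{eth} gives an exponential lower bound but does not determine the base. Finally, we do not know whether the planar analogue of $L_nU_n$, a closing followed by an opening with the same convex set, has an output distribution that can be computed in polynomial time.

\end{document}
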